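# The Dimension Dependence of One-Shot Couplings for Hamiltonian Monte Carlo Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KL and Rényi guarantees of Bou-Rabee, Mitra and Wibisono for unadjusted Hamiltonian Monte Carlo rest on two estimates for a single transition. A regularization bound compares two starting points, and a cross-regularization bound compares the Verlet kernel with the exact kernel. We show that neither can be improved in KL divergence, even for smooth, well-conditioned, strongly log-concave targets. The optimal regularization constant has order $T^{-2}+dM^2T^4$, where $d$ is the dimension, $T$ the integration time and $M$ a bound on the third derivative. Hence the HMC kernel satisfies no dimension-free log-Harnack inequality. The Verlet kernel with step size $h$ can be at divergence $h^4d^3$ from the exact kernel, and nearly singular to it once $h\gg d^{-3/4}$. With a starting point drawn from the target, near-singularity still occurs for $h\gg d^{-3/5}$. The Rényi estimates can be improved, and we find their exact orders.

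## 1 Introduction

Consider sampling from a density $\nu\propto e^{-f}$ on $\mathbb R^d$. A transition of Hamiltonian Monte Carlo (HMC) draws a Gaussian velocity and follows Hamiltonian dynamics for time $T$. We write $\mathbf P_T$ for the kernel using the exact flow (eHMC), and $\tilde{\mathbf P}_{T,h}$ for the unadjusted kernel using Verlet steps of size $h$ (uHMC-v). These chains are usually analyzed in Wasserstein distance, while applications such as warm starts need KL or Rényi divergence.

Bou-Rabee, Mitra and Wibisono [BMW26] obtain the stronger guarantees from two estimates. If the Hessian is bounded and $\|\nabla^3f\|_{\mathsf{op}}\le M$, they prove the *regularization* bound
$$\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_y\tilde{\mathbf P}_{T,h})\le\Big(\frac9{4T^2}+20dM^2T^4\Big)\|x-y\|^2.\tag{1}$$
If the fourth derivative is also bounded, their *cross-regularization* bound gives
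$$\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_x\mathbf P_T)=O(h^4d^3)\qquad\text{for }\|x\|\le\sqrt d.\tag{2}$$
These estimates [BMW26, Lemmas 11 and 13] produce the factor $d^{3/4}$ in their gradient complexity.

One may suspect that these powers of $d$ are artifacts. Both proofs bound a Frobenius norm by $\sqrt d$ times an operator norm. The constant in (1) can be made dimension-free for product targets, and the analogous constants for overdamped and kinetic Langevin dynamics are dimension-free [Wan97, BCS26]. We show that for HMC both (1) and (2) are attained.

### 1.1 Main Results

**Regularization.** Inequality (1) is sharp jointly in $d$, $M$ and $T$, with no logarithmic loss. One potential shows this for eHMC and for uHMC-v with any number of Verlet steps greater than one. Bounding any fixed number of further derivatives does not help.

**Cross-regularization.** Inequality (2) is sharp for $1/d\lesssim h\le d^{-1/2}$. In our example one coordinate acts as a clock. It makes the Hessian oscillate with period $h$ along the trajectory. The exact flow averages this oscillation out, whereas Verlet meets the same phase at every step.

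**Why are examples hard to find?** A matching example needs $\nabla^3f[e]$, for a unit vector $e$, to have order $d$ eigenvalues of order one. All operator norms must nevertheless stay bounded on the whole space. The natural perturbation $\sin(a)\|y\|^2$, with $x=(a,y)$, fails because its Hessian has norm of order $\sqrt d$ at typical points. A normalized Gaussian field behaves correctly at typical points, but its derivatives are unbounded. We delete its exceptional regions with a smooth cutoff built over many scales.

**Summary of contributions.**

- We prove a lower bound matching (1), also in total variation (Theorem 1).
- We prove a lower bound matching (2) (Theorem 2).
- We prove polynomial lower bounds when the starting point is drawn from $\nu$ (Theorem 3).
- We improve both Rényi estimates of [BMW26] to their exact orders (Theorem 4 and Corollary 1).

### 1.2 Consequences of the Lower Bounds

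- *Harnack inequalities.* KL regularization is dual to the log-Harnack inequality [BMW26, Appendix B.2]. For fixed $T$ and $M$, the worst-case log-Harnack constant of HMC therefore has order $d$.
- *Third derivatives are necessary.* Fix $d\ge C/T^4$. Under Hessian bounds alone, transitions from arbitrarily close points can be at total variation distance at least $0.99$.
- *A limit of the method.* Suppose $\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\|\delta_y\mathbf P_T)\le A\|x-y\|^2+b_f(x)$ holds under the assumptions of [BMW26]. For $Cd^{-3/5}\le h\le c$, some target has $\mathbb E_\nu b_f\ge1$, however the inequality was proved.

### 1.3 Theoretical Context and Related Work

Bou-Rabee and Eberle [BE23] introduced the coupling maps used here and proved the total variation versions of (1) and (2). Monmarché [Mon24] and Zhang, Altschuler and Chewi [ZAC26] prove KL and Rényi regularization for related kernels whose Hessian is Lipschitz in Frobenius norm. Our Theorem 4(a) is close in spirit to [ZAC26, Theorem 5.9]. For the OBABO discretization of kinetic Langevin dynamics, Bou-Rabee, Cox and Schieven [BCS26] obtain dimension-free regularization without a third-derivative assumption. Theorem 1 excludes such a result for an HMC transition. We know of no earlier lower bound for (1) or (2) beyond Gaussian and product calculations.

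Oscillatory potentials give lower bounds for Metropolized chains and midpoint methods in [CLA+21, LST21, CCLZ26]. The need for Hessian regularity in accelerated Metropolized HMC is shown in [Bou26], and Gaussian fields with controlled Hessians appear in [SSE26]. Our cutoff adapts Gács's decomposition of sparse errors into separated clusters [Gác01]; see also [BH13]. The proof of Lemma 7 uses a change-of-variables device familiar from analysis on Wiener space [ÜZ00].

## 2 Preliminaries

Let $\gamma_d$ be the standard Gaussian distribution, $e$ the first coordinate vector, and $\mathbb B(x,r)$ a Euclidean ball. The symbols $O_{\mathsf{op}}$ and $O_F$ denote bounds in operator and Frobenius norm. Constants $c,C$, and those hidden in $\lesssim$ and $O$, may depend on the smoothness order $m$ below. In Theorems 2, 3 and 4(b), and in their proofs, they may also depend on $T$. They depend on nothing else unless stated.

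### 2.1 Probability distances and divergences

We use total variation $\mathsf{TV}\in[0,1]$, KL divergence, and $\mathsf R_q(\mu\|\pi)=\frac1{q-1}\log\mathbb E_\pi(d\mu/d\pi)^q$. The last is nondecreasing in $q$, and $\mathsf R_1=\mathsf{KL}$.

Let $\psi(v)=v+w(v)$, with $w$ smooth and $\|\nabla w\|_{\mathsf{op}}\le\frac12$. Then $\psi$ is a diffeomorphism. The log-density of $\psi_\#\gamma_d$ relative to $\gamma_d$, evaluated at $\psi(v)$, is
$$\Lambda_w(v)=\big(\langle v,w\rangle-\operatorname{tr}\nabla w\big)+\tfrac12\|w\|^2+Q(\nabla w),\qquad Q(A):=\operatorname{tr}A-\log\det(I+A).\tag{3}$$
Taking expectations over $v\sim\gamma_d$, the divergences of $\psi_\#\gamma_d$ from $\gamma_d$ satisfy
$$\mathsf{KL}=\mathbb E\Lambda_w,\qquad1-\mathsf{TV}=\mathbb E\min\{1,e^{-\Lambda_w}\},\qquad e^{(q-1)\mathsf R_q}=\mathbb Ee^{(q-1)\Lambda_w}.\tag{4}$$
Also $\mathbb Ee^{-\Lambda_w}=1$.

### 2.2 Hamiltonian Monte Carlo

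The Verlet positions with initial data $(x,v)$ are
$$x_0=x,\qquad x_h=x+hv-\tfrac{h^2}2\nabla f(x),\qquad x_{t+h}=2x_t-x_{t-h}-h^2\nabla f(x_t).$$
For $h=0$ we solve $\ddot x_t=-\nabla f(x_t)$ instead. Put $\tilde q_{T,h}(x,v)=x_T$. Then $\delta_x\tilde{\mathbf P}_{T,h}$ is the law of $\tilde q_{T,h}(x,v)$ for $v\sim\gamma_d$, and $\mathbf P_T=\tilde{\mathbf P}_{T,0}$.

**Definition 1.** For an integer $m\ge3$ and $M>0$, the class $\mathcal F_m(M)$ consists of the smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)=\min f=0$ and
$$\tfrac12I\preceq\nabla^2f\preceq2I,\qquad\|\nabla^kf\|_{\mathsf{op}}\le M^{k-2}\quad(3\le k\le m).$$

Throughout, $0<T\le\frac16$, and either $h=0$ or $T/h$ is an integer at least $2$. The condition $L(T^2+Th)\le\frac1{12}$ of [BMW26] then holds with Hessian bound $L=2$. Other values of $L$ follow by rescaling space and time. The excluded case $h=T$ is the unadjusted Langevin algorithm, whose transitions are Gaussian.

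## 3 One-shot Couplings

The one-shot maps of [BE23, BMW26] are defined by
$$\tilde q_{T,h}(x,v)=\tilde q_{T,h}(y,\varphi_{x,y}(v)),\qquad\tilde q_{T,h}(x,v)=\tilde q_{T,0}(x,\Phi_x(v)).$$
They compute divergences exactly, so they can also give lower bounds. The lemmas of this section are proved in Appendix A.

**Lemma 1.** *Let $f$ be smooth with $\frac12I\preceq\nabla^2f\preceq2I$. Both maps are diffeomorphisms whose Jacobians are within $\frac14$ of $I$ in operator norm. For $\mathsf D\in\{\mathsf{TV},\mathsf{KL},\mathsf R_q\}$,*
$$\mathsf D(\delta_x\tilde{\mathbf P}_{T,h}\|\delta_y\tilde{\mathbf P}_{T,h})=\mathsf D((\varphi_{x,y})_\#\gamma_d\|\gamma_d),\qquad\mathsf D(\delta_x\tilde{\mathbf P}_{T,h}\|\delta_x\mathbf P_T)=\mathsf D((\Phi_x)_\#\gamma_d\|\gamma_d).$$

We expand these maps around the Gaussian case, writing $f(x)=\frac12\|x\|^2+U(x)$.

**Definition 2.** A smooth $U$ is an *$(\varepsilon,\ell)$-perturbation* if $\|\nabla^kU\|_{\mathsf{op}}\le\varepsilon\ell^{2-k}$ everywhere for $0\le k\le m+1$.

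Let $\omega=\frac2h\arcsin\frac h2$, with $\omega=1$ if $h=0$, and set
$$\mathsf C_t=\cos\omega t,\qquad\mathsf S_t=\frac{\sin\omega t}{\sqrt{1-h^2/4}},\qquad p_t=\frac{\mathsf S_{T-t}}{\mathsf S_T}.$$
Let $\lambda_h=\frac h2\delta_0+h\sum_{0<jh<T}\delta_{jh}$, and let $\lambda_0$ be Lebesgue measure on $[0,T]$. For $0\le t\le T$,
$$0.98\le\mathsf C_t\le1,\qquad0.98\le\mathsf S_t'\le1.01,\qquad|\mathsf C_t-\cos t|+|\mathsf S_t-\sin t|\lesssim h^2t.\tag{5}$$
The measure $\lambda_h$ has mass at most $T$, and $\lambda_h([T/4,3T/4])\ge T/4$.

The *free path* from $(x,v)$ is $z_t=\mathsf C_tx+\mathsf S_tv$. It is the trajectory when $U=0$. For a tensor field $\Psi$, define
$$\langle\Psi\rangle=\frac1{T^2}\int_0^T\Big\|\int_{[0,r)}\Psi(z_s)\,\lambda_h(ds)\Big\|_F\,dr.$$
The following quantity measures how much of $U$ survives averaging along $z$:
$$\sigma(z)=\frac{\langle\nabla U\rangle}{\varepsilon\ell}+\frac{\langle\nabla^2U\,e\rangle}{\varepsilon}+\frac{\langle\nabla^2U\rangle}{\varepsilon\sqrt d}+\frac{\ell\langle\nabla^3U[e]\rangle}{\varepsilon\sqrt d}\le4.\tag{6}$$
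In the next two lemmas, $U$ is an $(\varepsilon,\ell)$-perturbation and $\varepsilon$ is below a small absolute constant.

### 3.1 One-shot map for regularization

**Lemma 2.** *Let $\eta>0$, $w(v)=\varphi_{x,x+\eta e}(v)-v$ and $\alpha=\varepsilon T^2\eta/\ell$. Let $z$ be the free path from $(x,v)$, and $\sigma=\sigma(z)$. Then $\nabla w=B+E$, where*
$$B=\eta\int p_s^2\,\mathsf S_s\,\nabla^3U(z_s)[e]\,\lambda_h(ds)$$
*is symmetric, and*
$$\|w\|\lesssim\eta/T,\qquad\|B\|_F\lesssim\alpha\sqrt d\,\sigma,\qquad\|E\|_F\lesssim\alpha\sqrt d\,(\varepsilon\sigma+\eta/\ell).$$

### 3.2 One-shot map for cross-regularization

Let $\tilde z$ be the free path from $(x,v)$ with step size $h$. Let $z$ be the free path with step size $0$ and the same endpoints. By (5), its initial velocity is
$$v_0=\frac{\tilde z_T-x\cos T}{\sin T}=(1+O(h^2))\,v+O(h^2)\,x,\tag{7}$$
with scalar coefficients. Put $H(z)=\int p_s\mathsf S_s\nabla^2U(z_s)\,\lambda_h(ds)$. Both $H$ and $\sigma$ are always computed with the step size of the path in question.

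**Lemma 3.** *Let $w(v)=\Phi_x(v)-v$ and $\sigma=\sigma(z)+\sigma(\tilde z)$. Then $\nabla w=B+E$, where $B=H(z)-H(\tilde z)$ is symmetric, and*
$$\|w\|\lesssim\varepsilon\ell\sigma+h^2(\|x\|+\|v\|),\qquad\|B\|_F\lesssim\varepsilon\sqrt d\,\sigma,\qquad\|E\|_F\lesssim\sqrt d\,(\varepsilon^2\sigma+h^2).$$

## 4 Main Results and Examples

### 4.1 Lower Bounds in KL Divergence and Total Variation

Fix $m\ge3$. The next three theorems are proved in Appendix C.

**Theorem 1.** *There are $c,C>0$, depending only on $m$, with the following property. Let $d\ge C$, $M>0$ and $A=T^{-2}+dM^2T^4$. There is $f\in\mathcal F_m(M)$ such that, for every allowed $h\ge0$ and all $0<\eta\le c/M$,*
$$\mathsf{KL}(\delta_0\tilde{\mathbf P}_{T,h}\,\|\,\delta_{\eta e}\tilde{\mathbf P}_{T,h})\ge cA\eta^2.$$
*If also $A\eta^2\ge C$, these two laws are at total variation distance at least $0.99$.*

This matches (1). For $dT^4$ large it also matches the total variation bound of [BE23]. Choosing $M=c/\eta$ gives the second consequence in Section 1.2.

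For cross-regularization, define
$$K_m=d\,\min\{1,h^2d\}^{m-2}.$$
Thus $K_3=h^2d^2$ and $K_4=h^4d^3$ when $h\le d^{-1/2}$. We consider the range
$$C/d\le h\le c,\qquad\text{and in addition }K_m\ge1\text{ if }m\ge5.\tag{8}$$

**Theorem 2.** *Under (8), there is $f\in\mathcal F_m(1)$ such that, at $x=\sqrt d\,e$,*
$$\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_x\mathbf P_T)\ge cK_m.$$
*If $K_m\ge C$, these two laws are at total variation distance at least $0.99$.*

The potentials in Theorems 1 and 2 are adapted to the starting point. Polynomial growth persists when that point is drawn from the target.

**Theorem 3.** *(a) For $d\ge C$, every allowed $h\ge0$, and $0<\eta\le cd^{-1/4}$,*
$$\sup_{f\in\mathcal F_m(1)}\ \mathbb E_{x\sim\nu}\,\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_{x+\eta e}\tilde{\mathbf P}_{T,h})\ge c(\sqrt d+hd)\,\eta^2.$$
*(b) Under (8),*
$$\sup_{f\in\mathcal F_m(1)}\ \mathbb E_{x\sim\nu}\,\mathsf{KL}(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_x\mathbf P_T)\ge c\,hK_m.$$
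*If $hK_m\ge C$, the same supremum with $\mathsf{TV}$ in place of $\mathsf{KL}$ is at least $0.99$.*

The expectations in (b) are the divergences between the laws of $(X_0,X_1)$ under uHMC-v and eHMC, with $X_0\sim\nu$. For $m=4$, these laws can be nearly singular once $h\gg d^{-3/5}$.

### 4.2 Sharp Bounds in Rényi Divergence

**Theorem 4.** *Let $1\le q<\infty$.*

*(a) For $f\in\mathcal F_3(M)$ and all $x,y$,*
$$\mathsf R_q(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_y\tilde{\mathbf P}_{T,h})\le152\,q\,(T^{-2}+dM^2T^4)\|x-y\|^2.$$
*(b) There are $c_q,C_q>0$, depending only on $q$ and $T$, such that for $m\in\{3,4\}$, $f\in\mathcal F_m(1)$, $\|x\|\le\sqrt d$ and $h\le c_q$,*
$$\mathsf R_q(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_x\mathbf P_T)\le C_q(K_m+e^{-d}).$$

We prove this in Appendix D. For $m\le4$ and $h\ge1/d$ we have $K_m\ge1/d\ge e^{-d}$. Theorem 2 and monotonicity in $q$ therefore give the following.

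**Corollary 1.** *Fix $q\ge1$, $T$ and $m\in\{3,4\}$. For $C/d\le h\le\min\{c,c_q\}$,*
$$\sup_{f\in\mathcal F_m(1)}\ \sup_{\|x\|\le\sqrt d}\ \mathsf R_q(\delta_x\tilde{\mathbf P}_{T,h}\,\|\,\delta_x\mathbf P_T)\asymp K_m.$$

### 4.3 Examples

Let $G$ be the smooth centered Gaussian field on $\mathbb R^n$ with covariance $e^{-\|x-y\|^2/2}$. All our potentials are built from it. The next two lemmas are proved in Appendix B.

**Lemma 4.** *There are a constant $C_*=C_*(m)$ and a random smooth $\chi:\mathbb R^n\to[0,1]$ such that $g=\chi G/(C_*\sqrt n)$ has the following properties.*

1. *Almost surely, $\|\nabla^kg\|_{\mathsf{op}}\le1$ on all of $\mathbb R^n$ for $0\le k\le m+1$.*
2. *For each $x$, we have $\chi\equiv1$ on $\mathbb B(x,1)$ with probability at least $1-e^{-n}$.*

A trajectory crosses many nearly independent regions of $G$, which reduces the effect of the field. To prevent this, we make the field constant along rays. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[\frac1{10},2]$ and supported in $[\frac1{20},3]$. Put $\zeta_k(r)=\zeta(r)/r^k$ and $R=T\sqrt d$.

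**Lemma 5.** *Let $d\ge C$, $n\in\{d-1,d\}$ and $\rho:=R/\ell\ge1$. There is a smooth $W:\mathbb R^n\to\mathbb R$, vanishing on $\mathbb B(0,R/20)$, with $\ell^k\|\nabla^kW\|_{\mathsf{op}}\le C$ for $0\le k\le m+1$ and*
$$\ell^k\nabla^kW(y)=\zeta_k(\|y\|/R)\,\Gamma_k(y)+O_{\mathsf{op}}(1/\rho),\qquad k=2,3.\tag{9}$$
*The tensors $\Gamma_k(y)$ depend only on $y/\|y\|$ and have operator norm at most $1$. For $\xi\sim\gamma_n$, with probability at least $0.998$,*
$$\tfrac12\sqrt d\le\|\xi\|\le2\sqrt d,\qquad\|\Gamma_2(\xi)\|_F\ge c\sqrt d,\qquad\|\Gamma_3(\xi)[e]\|_F\ge c\sqrt d.\tag{10}$$

**Example 1 (constant along rays).** Take $n=d$ and $U=c_1\varepsilon\ell^2W$.

**Example 2 (with a clock).** Take $n=d-1$ and $\ell=h\sqrt d$, and write points as $(a,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth $\bar\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[T/100,2T]$ and supported in $[T/200,3T]$. Set
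$$\tau(a)=\arccos(a/\sqrt d),\qquad b(a)=\bar\zeta(\tau(a))\cos\frac{2\pi\tau(a)}h,\qquad U(a,y)=c_1\varepsilon\ell^2\,b(a)W(y),$$
with $b(a)=0$ for $|a|\ge\sqrt d$. On the support of $b$ we have $|\tau^{(k)}|\lesssim d^{-k/2}$. Hence $|b^{(k)}|\lesssim\ell^{-k}$, with constants depending on $T$.

**Example 3 (without a preferred point).** Take $n=d$ and $U(x)=\varepsilon\ell^2g(x/\ell)$.

Each example is an $(\varepsilon,\ell)$-perturbation for a suitable $c_1>0$. This constant depends only on $m$ in Example 1, and on $m$ and $T$ in Example 2.

## 5 Key Steps for the Lower Bounds in KL Divergence

By Lemma 1, it suffices to bound the divergence of a perturbed Gaussian from below. A large Jacobian is not enough, since rotations preserve $\gamma_d$. Lemmas 2 and 3 show that the leading term of our Jacobians is symmetric, and the next lemma uses this. It is proved in Appendix C.

**Lemma 6.** *Let $\psi(v)=v+w(v)$ be smooth, with $\|\nabla w\|_{\mathsf{op}}\le\frac14$ and $\nabla w=B+E$, where $B$ is symmetric. Let $v\sim\gamma_d$ and $K>0$. Suppose*

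*(i) $\mathbb P(\|B\|_F^2\ge K)\ge0.997$, and*

*(ii) $\mathbb E\|E\|_F^2\le10^{-5}K$.*

*Then $\mathsf{KL}(\psi_\#\gamma_d\|\gamma_d)\ge K/7$. Suppose also that*

*(iii) $\mathbb E(\|w\|^2+\|B\|_F^2)\le DK$ for some $D\ge1$.*

*Then $\mathsf{TV}(\psi_\#\gamma_d,\gamma_d)\ge0.995$ whenever $K\ge10^6D$.*

*If $w$ depends on further randomness independent of $v$, and (i)–(iii) include that randomness, the conclusions hold for the expected divergences.*

## 6 Key Steps for the Upper Bounds in Rényi Divergence

The Rényi estimates in [BMW26] treat the two terms in the first bracket of (3) separately. Keeping them together gives a quadratic bound, proved in Appendix D.

**Lemma 7.** *If $w$ is smooth, $\|w\|\le\mathfrak m_1$ and $\|\nabla w\|_{\mathsf{op}}\le\mathfrak m_2\le\frac12$, then for $q>1$,*
$$\mathsf R_q((\mathrm{id}+w)_\#\gamma_d\|\gamma_d)\le5q(\mathfrak m_1^2+d\,\mathfrak m_2^2).$$

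For cross-regularization, $w$ is unbounded. We apply Lemma 7 on a ball of radius $O(\sqrt d)$ and use a first-order error estimate only outside it. This avoids the divergent moment $\mathbb Ee^{c\|v\|^4}$ that limits [BMW26] to first order in $h$.

## 7 Discussion

The table compares the bounds for fixed $T$ and $q$, with $C/d\le h\le d^{-1/2}$ and small $\eta=\|x-y\|$. Rows 3–5 take the supremum over $\|x\|\le\sqrt d$.

| | Estimate | Class | [BMW26] | This paper |
|---|---|---|---|---|
| 1 | Regularization, $\mathsf{KL}$ | $\mathcal F_3(1)$ | $O(d\eta^2)$ | $\Theta(d\eta^2)$ |
| 2 | Regularization, $\mathsf R_q$ | $\mathcal F_3(1)$ | $O(d\eta)$ | $\Theta(d\eta^2)$ |
| 3 | Cross-regularization, $\mathsf{KL}$ | $\mathcal F_4(1)$ | $O(h^4d^3)$ | $\Theta(h^4d^3)$ |
| 4 | Cross-regularization, $\mathsf R_q$ | $\mathcal F_4(1)$ | $O(hd^{3/2})$ | $\Theta(h^4d^3)$ |
| 5 | Cross-regularization, $\mathsf R_q$ | $\mathcal F_3(1)$ | $O(hd^{3/2})$ | $\Theta(h^2d^2)$ |
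| 6 | Row 1 averaged over $\nu$ | $\mathcal F_3(1)$ | $O(d\eta^2)$ | $\Omega(\sqrt d\,\eta^2)$ |
| 7 | Row 3 averaged over $\nu$ | $\mathcal F_4(1)$ | $O(h^4d^3)$ | $\Omega(h^5d^3)$ |

Our lower bounds concern one transition. They do not bound the bias of the invariant distribution from below. They show that an analysis allowing $h\gg d^{-3/5}$, under operator-norm assumptions, must use cancellation between different starting points. The exact orders in Rows 6 and 7 remain open. So does the dimension dependence of (1) after two or more transitions.

## Appendix A. Expansions of the One-shot Maps

Variation of constants gives, for a trajectory $x_t$ and its Jacobian $J_t=\partial x_t/\partial v$,
$$x_t=z_t-\int_{[0,t)}\mathsf S_{t-s}\nabla U(x_s)\,\lambda_h(ds),\qquad J_t=\mathsf S_tI-\int_{[0,t)}\mathsf S_{t-s}\nabla^2U(x_s)J_s\,\lambda_h(ds).\tag{11}$$
For $h>0$, times range over multiples of $h$. In that case (11) follows by induction from $\cos\omega h=1-h^2/2$ and $\mathsf S_h=h$.

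**Proof of Lemma 1.** Here $\|\nabla^2U\|_{\mathsf{op}}\le1$. By (5) and (11), $\max_t\|J_t\|_{\mathsf{op}}\le1.05T$, and hence $\|J_T/T-I\|_{\mathsf{op}}\le\frac1{20}$. So $v\mapsto\tilde q_{T,h}(x,v)$ is a global diffeomorphism for every $x$ and $h$. Each one-shot map is one such diffeomorphism followed by the inverse of another. Its Jacobian is therefore within $\frac2{19}$ of $I$. The identities hold because divergences are invariant under a common bijection. ∎

**Two common estimates.** Let $k$ be a $C^1$ weight on $[0,t]$ with $k(t)=0$. Writing $k(s)=-\int_s^tk'$ gives
$$\Big\|\int_{[0,t)}k(s)\Psi(z_s)\,\lambda_h(ds)\Big\|_F\le T^2\|k'\|_\infty\langle\Psi\rangle.\tag{12}$$
Let $z$ be the free path from $(x,v)$, and let $\sigma\ge\sigma(z)$. Let $x_t$ be the trajectory from $(x,v+u)$, and put $\Delta=\max_t\|x_t-z_t\|$. Replacing $\nabla U(x_s)$ by $\nabla U(z_s)$ in (11) and using (12) gives the first estimate:
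$$x_t-z_t=\mathsf S_tu+O(T^2\varepsilon\ell\sigma+T^2\varepsilon\Delta),\qquad\text{so}\qquad\Delta\lesssim T\|u\|+T^2\varepsilon\ell\sigma.\tag{13}$$
For the Jacobian, (11) gives $\|J_t-\mathsf S_tI\|_{\mathsf{op}}\lesssim\varepsilon T^3$. Suppose $\Delta\lesssim\varepsilon\ell\sigma$. Then
$$\nabla^2U(x_s)J_s=\mathsf S_s\nabla^2U(z_s)+O_F(T\varepsilon^2\sqrt d\,\sigma)+O_F(\varepsilon\|J_s-\mathsf S_sI\|_F).$$
Insert this into (11), apply (12) to the first term, and absorb the last. This gives the second estimate:
$$\max_t\|J_t-\mathsf S_tI\|_F\lesssim\varepsilon T^3\sqrt d\,\sigma,\qquad J_T/\mathsf S_T=I-H(z)+O_F(\varepsilon^2\sqrt d\,\sigma).\tag{14}$$

**Proof of Lemma 2.** Let $x_t,J_t$ correspond to $(x,v)$, and let $x_t',J_t'$ correspond to $(x+\eta e,v+w)$. Estimates (13) and (14) apply to $x_t$ with $u=0$. Put
$$D_t=x_t'-x_t,\qquad N_t=\int_{[0,t)}\mathsf S_{t-s}\big(\nabla U(x_s')-\nabla U(x_s)\big)\lambda_h(ds),\qquad\kappa=\varepsilon\sigma+\eta/\ell.$$
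We have $D_t=\eta\mathsf C_te+\mathsf S_tw-N_t$ and $D_T=0$. Since $\mathsf C_t\mathsf S_T-\mathsf S_t\mathsf C_T=\mathsf S_{T-t}$,
$$w=\frac{N_T-\eta\mathsf C_Te}{\mathsf S_T},\qquad D_t-\eta p_te=\frac{\mathsf S_t}{\mathsf S_T}N_T-N_t.\tag{15}$$
The bound $\|N_t\|\lesssim\varepsilon\max_s\|D_s\|$ now gives $\max_t\|D_t\|\lesssim\eta$ and $\|w\|\lesssim\eta/T$.

The segment from $x_s$ to $x_s'$ thus lies within $O(\ell\kappa)$ of $z_s$. Consequently,
$$\nabla U(x_s')-\nabla U(x_s)=\eta p_s\nabla^2U(z_s)e+O(\varepsilon\|D_s-\eta p_se\|+\varepsilon\eta\kappa).$$
By (12) and (15), $\max_t\|D_t-\eta p_te\|\lesssim\eta\kappa$. Expanding one derivative higher gives
$$\nabla^2U(x_s')-\nabla^2U(x_s)=\eta p_s\nabla^3U(z_s)[e]+O_{\mathsf{op}}(\varepsilon\eta\kappa/\ell).\tag{16}$$
The left side is also $O_{\mathsf{op}}(\varepsilon\eta/\ell)$. By (11),
$$J_t-J_t'=\int_{[0,t)}\mathsf S_{t-s}\Big[\big(\nabla^2U(x_s')-\nabla^2U(x_s)\big)J_s+\nabla^2U(x_s')(J_s'-J_s)\Big]\lambda_h(ds).$$
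Replace the first $J_s$ by $\mathsf S_sI$ using (14), and then apply (16):
$$J_t-J_t'=\eta\int_{[0,t)}\mathsf S_{t-s}\mathsf S_sp_s\nabla^3U(z_s)[e]\,\lambda_h(ds)+O_F\Big(T\alpha\sqrt d\,\kappa+\varepsilon\max_s\|J_s-J_s'\|_F\Big).$$
By (12), the first term is $O_F(T\alpha\sqrt d\,\sigma)$. At $t=T$ it equals $\mathsf S_TB$, which proves the bound on $B$. Absorbing the last term gives $\max_t\|J_t-J_t'\|_F\lesssim T\alpha\sqrt d(\sigma+\kappa)$. Hence $J_T-J_T'=\mathsf S_TB+O_F(T\alpha\sqrt d\,\kappa)$.

Finally, $\nabla w=(J_T')^{-1}(J_T-J_T')$ and $\mathsf S_T(J_T')^{-1}=I+O_{\mathsf{op}}(\varepsilon)$. The bound on $E$ follows. ∎

**Proof of Lemma 3.** Write $\Phi_x(v)=v_0+u$. Let $x_t,J_t$ belong to the exact trajectory from $(x,v_0+u)$, and $\tilde x_t,\tilde J_t$ to the Verlet trajectory from $(x,v)$. Their endpoints agree, as do those of the free paths. So $x_T-z_T=\tilde x_T-\tilde z_T$.

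Applying (13) to both sides gives $T\|u\|\lesssim T^2\varepsilon\ell\sigma+\varepsilon T^3\|u\|$. Thus $\|u\|\lesssim\varepsilon\ell\sigma$, and (7) gives the bound on $w$. Estimate (14) now applies to both trajectories.

Put $X=J_T/\sin T-I$ and $\tilde X=\tilde J_T/\mathsf S_T-I$. Both are $O_{\mathsf{op}}(\varepsilon)$, and $\tilde X-X=B+O_F(\varepsilon^2\sqrt d\,\sigma)$. The bound on $B$ follows from (12). The bound on $E$ then follows from
$$\nabla\Phi_x=J_T^{-1}\tilde J_T=(1+O(h^2))\big[I+(I+X)^{-1}(\tilde X-X)\big].\qquad∎$$

## Appendix B. Construction of the Field

Differentiating the covariance of $G$ gives two facts.

**(G1)** Let $\partial,\partial'$ be derivatives of order at most $m+2$ along unit directions. Then $|\operatorname{Cov}(\partial G(x),\partial'G(y))|\le Ce^{-\|x-y\|^2/4}$.

**(G2)** Let $V$ be a subspace and let $u_1,u_2,\dots$ be orthonormal in $V^\perp$. On any fixed translate of $V$, the fields $\partial_{u_i}\partial_{u_j}G$ with $i<j$ are independent copies of $G$.

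We also use two standard results on centered Gaussian families [AT07, Chapter 2]. By the Sudakov–Fernique inequality, the expected supremum is monotone in the $L^2$ increments. By the Borell–TIS inequality, if all variances are at most $s^2$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2s^2}$.

**Proof of Lemma 4.**

*Step 1: bad points.* Let $\mathcal N\subset\mathbb R^n$ be a maximal set with mutual distances at least $1$. The open unit balls around its points cover $\mathbb R^n$. A ball of radius $r\ge1$ contains at most $(3r)^n$ of its points. For $p\in\mathcal N$, put
$$Z_p=\max_{k\le m+1}\ \sup_{x\in\mathbb B(p,1)}\|\nabla^kG(x)\|_{\mathsf{op}}.$$
This is the supremum of the variables $\pm\nabla^kG(x)[u_1,\dots,u_k]$, indexed for each $k$ by a product of $k+1$ unit balls. By (G1), they are $C$-Lipschitz in $L^2$ as functions of the index. Comparison with a linear Gaussian process gives $\mathbb EZ_p\le C\sqrt n$.

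Call $p$ *bad* if $Z_p>\Theta\sqrt n$, where $\Theta$ is chosen below. Let $\mathcal B_0$ be the set of bad points. With $r_j=100^j$, define
$$\mathcal B_{j+1}=\{p\in\mathcal B_j:\ r_j<\|p-p'\|\le10r_j\text{ for some }p'\in\mathcal B_j\}.$$

*Step 2: higher levels are rare.* A $0$-tree rooted at $p\in\mathcal N$ is the set $\{p\}$. A $(j+1)$-tree rooted at $p$ is the union of $j$-trees rooted at $p$ and at some $p'\in\mathcal N$ with $r_j<\|p-p'\|\le10r_j$. Every $p\in\mathcal B_j$ is the root of a $j$-tree of bad points.

A $j$-tree lies within $10\sum_{i<j}r_i\le r_j/9$ of its root. The two halves of a $(j+1)$-tree are therefore at distance at least $r_j/2$. So a $j$-tree has $2^j$ points. Seen from any one of them, the others form groups of size $2^i$ at distance at least $r_i/2$, for $0\le i<j$.

For a fixed $j$-tree, $\sum_pZ_p$ is a supremum of centered Gaussian variables. By (G1), their variances are at most
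$$C2^j\Big(1+\sum_{i\ge0}2^ie^{-(r_i/2-2)_+^2/4}\Big)\le C2^j.$$
The mean of $\sum_pZ_p$ is at most $C2^j\sqrt n$. By Borell–TIS, the whole tree is bad with probability at most $\exp(-c(\Theta-C)^2n2^j)$.

Let $t_j$ be the largest number of $j$-trees with a given root. Then $t_{j+1}\le(30r_j)^nt_j^2$, so
$$\log t_j\le n2^j\sum_{i\ge0}2^{-i-1}\log(30r_i)\le Cn2^j.$$
For large $\Theta=\Theta(m)$, a union bound gives $\mathbb P(p\in\mathcal B_j)\le e^{-10n2^j}$. Hence, for each $x$,
$$\mathbb P\big(\mathcal B_j\cap\mathbb B(x,4r_j)\ne\emptyset\big)\le(12r_j)^ne^{-10n2^j}\le2^{-j-1}e^{-n}.\tag{17}$$
By Borel–Cantelli, almost surely only finitely many of these events occur for each $x\in\mathcal N$. In particular $\bigcap_j\mathcal B_j=\emptyset$.

*Step 3: the cutoff.* Using a fixed enumeration of $\mathcal N$, greedily choose a maximal subset $\mathcal C_j\subset\mathcal B_j\setminus\mathcal B_{j+1}$ with mutual distances greater than $r_j$. By the definition of $\mathcal B_{j+1}$, these distances exceed $10r_j$. Every bad point is within $r_j$ of $\mathcal C_j$ for some $j$.

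Let $\beta:\mathbb R^n\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ on $\mathbb B(0,2)$ and supported in $\mathbb B(0,3)$. Its derivatives are bounded in operator norm independently of $n$. Set
$$\chi_j(x)=1-\sum_{p\in\mathcal C_j}\beta\Big(\frac{x-p}{r_j}\Big),\qquad\chi=\prod_{j\ge0}\chi_j.$$
The bumps at one level have disjoint supports. Thus $0\le\chi_j\le1$ and $\|\nabla^k\chi_j\|_{\mathsf{op}}\le Cr_j^{-k}$.

Unless the event in (17) occurs, $\chi_j\equiv1$ on $\mathbb B(x,1)$. The product is therefore locally finite, and summing (17) proves property 2. The product rule gives $\|\nabla^k\chi\|_{\mathsf{op}}\le C(\sum_jr_j^{-1})^k\le C$ for $k\le m+1$.

The function $\chi$ vanishes on the unit ball around each bad point. On the unit ball around any other point of $\mathcal N$, the derivatives of $G$ are bounded by $\Theta\sqrt n$. One more use of the product rule proves property 1. ∎

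**Proof of Lemma 5.** Write $\hat y=y/\|y\|$ and $\Pi=I-\hat y\hat y^\top$. For a realization of $g$, define
$$W(y)=\zeta(\|y\|/R)\,g(\rho\hat y),\qquad\Gamma_k(y)=\nabla^kg(\rho\hat y)[\Pi\,\cdot\,,\dots,\Pi\,\cdot\,].$$
The first derivative of $y\mapsto\rho\hat y$ is $\rho\Pi/\|y\|$. On the support of $W$, its $j$th derivative is $O_{\mathsf{op}}(\ell^{-j}\rho^{1-j})$. The $j$th derivative of $\zeta(\|y\|/R)$ is $O_{\mathsf{op}}(\ell^{-j}\rho^{-j})$. The chain rule gives the derivative bounds and (9).

By (G2) with $V=\operatorname{span}(e)$, at any fixed point the variables $\partial_i\partial_jG$, $2\le i<j$, are independent standard Gaussians. So are the variables $\partial_1\partial_i\partial_jG$. Chebyshev's inequality and Lemma 4 show that
$$\min\big\{\|\nabla^2g(\rho\hat\xi)\|_F,\ \|\nabla^3g(\rho\hat\xi)[e]\|_F\big\}\ge\frac{\sqrt n}{2C_*}$$
with probability tending to one as $n\to\infty$, uniformly in $\rho$. By Fubini's theorem, we can fix $g$ so that this holds with probability at least $0.999$ over $\xi$.

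For large $d$, the conditions $\frac12\sqrt d\le\|\xi\|\le2\sqrt d$ and $|\xi_1|\le4$ fail with probability at most $0.001$. When they hold, replacing $e$ by $\Pi e$ changes $\nabla^3g[e]$ by at most $\sqrt n\,|\hat\xi_1|\le8$ in Frobenius norm. Finally, $\|\Pi X\Pi\|_F\ge\|X\|_F-2\|X\|_{\mathsf{op}}$ for every matrix $X$. This proves (10). ∎

## Appendix C. Lower Bounds in KL Divergence and Total Variation

### C.1 Proof of Lemma 6

Let $A=\nabla w$. We have $Q(A)=\sum_{k\ge2}(-1)^k\operatorname{tr}(A^k)/k$ and $|\operatorname{tr}A^k|\le\|A\|_F^2\|A\|_{\mathsf{op}}^{k-2}$. The antisymmetric parts of $A$ and $E$ agree, so $\operatorname{tr}A^2\ge\|A\|_F^2-2\|E\|_F^2$. Therefore
$$Q(A)\ge\big(\tfrac12-\tfrac19\big)\|A\|_F^2-\|E\|_F^2\ge\tfrac16\|B\|_F^2-2\|E\|_F^2.$$
Let $Y=\langle v,w\rangle-\operatorname{tr}A$. Gaussian integration by parts gives $\mathbb EY=0$ and $\mathbb EY^2=\mathbb E\|w\|^2+\mathbb E\operatorname{tr}A^2$. By (3) and (4), the KL divergence is at least $(0.997/6-2\cdot10^{-5})K\ge K/7$.

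Under (iii), $\mathbb EY^2\le3DK$. If $\|B\|_F^2\ge K$, $\|E\|_F^2\le K/36$ and $Y\ge-K/18$, then $\Lambda_w\ge K/18$. By (4) and the inequalities of Markov and Chebyshev,
$$1-\mathsf{TV}\le0.003+0.00036+972D/K+e^{-K/18}\le0.005.\qquad∎$$

### C.2 Proof of Theorem 1

Let $C_1\ge1$ be a large constant. If $dM^2T^6\le C_1$, take $U=0$. The two laws are $\mathcal N(0,\mathsf S_T^2I)$ and $\mathcal N(\eta\mathsf C_Te,\mathsf S_T^2I)$. Since $A\le(1+C_1)T^{-2}$, both claims follow.

Otherwise, take Example 1 with $\ell=1/M$ and a small constant $\varepsilon$. Then $f\in\mathcal F_m(M)$, and $\rho^2=dM^2T^2\ge C_1$. The free path from the origin is $z_s=\mathsf S_sv$, which stays on a ray. By Lemma 2 and (9),
$$B=c_1\frac{\varepsilon\eta}\ell\,\Gamma_3(v)[e]\int p_s^2\,\mathsf S_s\,\zeta_3(\mathsf S_s\|v\|/R)\,\lambda_h(ds)+O_{\mathsf{op}}(\alpha/\rho).$$
Suppose $v$ satisfies (10). For $s\in[T/4,3T/4]$, the argument of $\zeta_3$ lies in $[\frac1{10},2]$. The integrand is nonnegative, so the integral is at least $cT^2$. Hence $\|B\|_F\ge\alpha\sqrt d\,(c-C/\rho)$.

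For large $C_1$, condition (i) of Lemma 6 thus holds with
$$K=c_2\,d\alpha^2=c_2\varepsilon^2dM^2T^4\eta^2,$$
where $c_2$ does not depend on $\varepsilon$. Since $\sigma\le4$, Lemma 2 gives (ii) once $\varepsilon$ and $\eta M$ are small enough. It also gives (iii) with a constant $D$, because $T^{-2}\le dM^2T^4$. As $K\asymp A\eta^2$, Lemmas 1 and 6 finish the proof. ∎

### C.3 Proof of Theorem 2

First note that (8) implies
$$h^3d/K_m\le\max\{h^3,d^{-1/2}\}.\tag{18}$$
Indeed, if $h^2d\ge1$, the ratio is $h^3$. If $h^2d<1$ and $m\le4$, it is at most $1/(hd^2)\le1/d$. In the remaining case $K_m\ge1$, so it is at most $h^3d\le d^{-1/2}$. The constants in (8) can make both (18) and $\kappa:=h+1/(hd)$ as small as we wish.

Take Example 2 with $\varepsilon=\varepsilon_0\min\{1,\ell\}^{m-2}$, for a small constant $\varepsilon_0$. Then $f\in\mathcal F_m(1)$, $d\varepsilon^2=\varepsilon_0^2K_m$ and $\rho=T/h$. Write $v=(v_1,\xi)$ and $\vartheta=2\pi v_1/\ell$. Consider the event that
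$$\xi\text{ satisfies (10)},\qquad|v_1|\le4,\qquad|\cos\vartheta|\ge10^{-4}.\tag{19}$$
For $u\le\frac12$, the set $\{v_1:|\cos\vartheta|\le u\}$ is covered by intervals of length $u\ell/2$ centered at the odd multiples of $\ell/4$. Compare each with the adjacent interval of length $\ell/8$ on the side of the origin, where the Gaussian density is larger. This gives $\mathbb P(|\cos\vartheta|\le u)\le4u$. So (19) has probability at least $0.997$. We bound $B$ from below on this event.

The last $d-1$ coordinates of $\tilde z_s$ and $z_s$ are $\mathsf S_s\xi$ and $(\mathsf S_T/\sin T)(\sin s)\xi$. Both are positive multiples of $\xi$. For $s<T/50$ they lie in $\mathbb B(0,R/20)$, where $W$ vanishes.

By (5) and (7), the first coordinate $a_s$ of either path satisfies
$$a_s/\sqrt d=\cos s+\frac{v_1}{\sqrt d}\sin s+O(h^2)=\cos(s-v_1/\sqrt d)+O(h^2+1/d).$$
For $s\in[T/50,T]$ it follows that $\tau(a_s)=s-v_1/\sqrt d+O(h^2+1/d)$, and hence
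$$b(a_s)=\cos(2\pi s/h-\vartheta)+O(\kappa).$$
At the atoms of $\lambda_h$, the cosine equals $\cos\vartheta$. By (9), the lower right $(d-1)\times(d-1)$ block of $H(\tilde z)$ is
$$c_1\varepsilon\cos\vartheta\ \Gamma_2(\xi)\int p_s\mathsf S_s\,\zeta_2(\mathsf S_s\|\xi\|/R)\,\lambda_h(ds)+O_{\mathsf{op}}(\varepsilon\kappa).$$
As in C.2, the integral is at least a positive constant. The same block of $H(z)$ is
$$c_1\varepsilon\,\Gamma_2(\xi)\int_0^Tk(s)\cos(2\pi s/h-\vartheta)\,ds+O_{\mathsf{op}}(\varepsilon\kappa),$$
for a weight with $|k|+|k'|\le C$. Integration by parts shows that this integral is $O(h)$.

Therefore $\|B\|_F\ge\varepsilon\sqrt d\,(c-C\kappa)$. Condition (i) holds with $K=c_2d\varepsilon^2$, where $c_2$ does not depend on $\varepsilon_0$. Lemma 3 gives
$$\|E\|_F^2\lesssim d\varepsilon^4+dh^4,\qquad\mathbb E(\|w\|^2+\|B\|_F^2)\lesssim\varepsilon^2\ell^2+dh^4+d\varepsilon^2.$$
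Choose $\varepsilon_0$ small, and then choose the constants in (8). By (18) and $\ell^2\le d$, conditions (ii) and (iii) hold with a constant $D$. Lemmas 1 and 6 finish the proof. ∎

### C.4 Proof of Theorem 3

Take Example 3 with the random field $g$ and $\varepsilon=\varepsilon_0\ell^{m-2}$. In part (a) let $\ell=1$. In part (b) let $\ell=\min\{1,h\sqrt d\}/C_0$, for a large constant $C_0$. We first take $x,v\sim\gamma_d$, independent of each other and of $G$. Put $\mu=h+\ell/\sqrt d$.

*Averaging along the paths.* Let $\mathcal A$ be the event that the Gram matrix of $(x,v)$ has eigenvalues in $[d/2,2d]$. On $\mathcal A$, by (5) and (7), each free path involved satisfies
$$\|z_s-z_t\|\asymp\sqrt d\,|s-t|.\tag{20}$$
The rescaled paths $z/\ell$ then have length $O(d)$. Let $\mathcal A'$ be the event that $\mathcal A$ holds and that $\chi\equiv1$ near these rescaled paths. Gaussian concentration and Lemma 4 give $\mathbb P(\mathcal A')\ge1-Ce^{-cd}$.

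Condition on $(x,v)\in\mathcal A$. For any coordinate derivative $\partial$ of order at most three, (G1) and (20) give
$$\operatorname{Var}\int_{[0,r)}(\partial G)(z_s/\ell)\,\lambda_h(ds)\lesssim\iint e^{-cd(s-t)^2/\ell^2}\lambda_h(ds)\lambda_h(dt)\lesssim h+\frac\ell{\sqrt d}.\tag{21}$$
This also holds with $h=0$ for the exact path. The four tensors in (6) have $d,d,d^2,d^2$ entries, and $g=G/(C_*\sqrt d)$ near the rescaled paths on $\mathcal A'$. Off $\mathcal A'$, $\sigma$ is bounded. Hence
$$\mathbb E\sigma^2\lesssim\mu+e^{-cd}\lesssim\mu.\tag{22}$$

*Entries of $B$.* All the paths lie in $V=\operatorname{span}(x,v,e)$. Choose orthonormal $u_1,\dots,u_{d-3}\in V^\perp$. By (G2), on $\mathcal A'$ the entries $u_i^\top Bu_j$, $i<j$, coincide with variables that are independent, identically distributed centered Gaussians given $(x,v)$. Call their variance $\varsigma^2$. By Chebyshev's inequality, $\|B\|_F^2\ge d^2\varsigma^2/4$ with probability tending to one as $d\to\infty$. It remains to bound $\varsigma$ from below.

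*Part (a).* Here
$$\varsigma^2=\frac{\varepsilon^2\eta^2}{C_*^2d}\operatorname{Var}\int p_s^2\,\mathsf S_s\,\partial_eG(z_s)\,\lambda_h(ds).$$
With probability at least $0.999$, both $|\langle e,x\rangle|$ and $|\langle e,v\rangle|$ are at most $4$. Then (5) gives $\langle e,z_s-z_t\rangle^2\le0.6$. So, on $\mathcal A$,
$$\operatorname{Cov}(\partial_eG(z_s),\partial_eG(z_t))=\big(1-\langle e,z_s-z_t\rangle^2\big)e^{-\|z_s-z_t\|^2/2}\ge0.4\,e^{-Cd(s-t)^2}.$$
Split $[T/4,3T/4]$ into $O(\sqrt d)$ cells of length at most $d^{-1/2}$. If $h>0$, at most $T/h$ of them carry mass, so in all cases $O(1/\mu)$ do. By Cauchy–Schwarz, their squared masses sum to at least $c\mu$. Keeping only pairs $(s,t)$ in a common cell gives $\varsigma^2\gtrsim\varepsilon^2\eta^2\mu/d$.

Thus (i) holds with $K=c_2\varepsilon^2\eta^2d\mu$. Lemma 2 and (22) give $\mathbb E\|E\|_F^2\lesssim\varepsilon^2\eta^2d(\varepsilon^2\mu+\eta^2)$. So (ii) holds for small $\varepsilon_0$ and $\eta\le cd^{-1/4}$. Here $d\mu=hd+\sqrt d$.

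*Part (b).* Here $\varsigma^2=\varepsilon^2\operatorname{Var}(Y-\tilde Y)/(C_*^2d)$, where $\tilde Y=\int p_s\mathsf S_sG(\tilde z_s/\ell)\,\lambda_h(ds)$ and $Y$ is its analogue for $z$ with step size $0$. The covariance of $G$ is positive, so the diagonal terms give $\operatorname{Var}\tilde Y\ge ch$. As in (21), $\operatorname{Var}Y\le C\ell/\sqrt d\le Ch/C_0$. For large $C_0$ we obtain $\operatorname{Var}(Y-\tilde Y)\gtrsim h$.

Thus (i) holds with $K=c_2\varepsilon^2dh\asymp\varepsilon_0^2hK_m$. Since $\mu\le2h$, Lemma 3 and (22) give
$$\mathbb E\|E\|_F^2\lesssim\varepsilon^4dh+dh^4,\qquad\mathbb E(\|w\|^2+\|B\|_F^2)\lesssim\varepsilon^2dh+dh^4.$$
Choose $\varepsilon_0$ small and then use (18). Conditions (ii) and (iii) follow.

*Passing to $\nu$.* Lemmas 1 and 6 now give the lower bounds on average over $G$ and $x\sim\gamma_d$, with $0.995$ in total variation. Since $|U|\le\varepsilon_0$, the density $d\nu/d\gamma_d$ lies in $[e^{-2\varepsilon_0},e^{2\varepsilon_0}]$. Both $\mathsf{KL}$ and $1-\mathsf{TV}$ are nonnegative, so replacing $\gamma_d$ by $\nu$ changes their averages by a factor of at most $2$.

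For each inequality, fix a realization of $g$ that does at least as well as the average. Translate $f$ and subtract a constant so that $f(0)=\min f=0$. This leaves the $\nu$-averages unchanged and gives $f\in\mathcal F_m(1)$. ∎

## Appendix D. Upper Bounds in Rényi Divergence

### D.1 Proof of Lemma 7

Put $s=q-1$, and first suppose $s\mathfrak m_2\le\frac12$. The series in C.1 gives $|Q(A)|\le\|A\|_F^2$ when $\|A\|_{\mathsf{op}}\le\frac12$. The first bracket in (3) is linear in $w$, so it cancels in the following sum:
$$s\Lambda_w+\Lambda_{-sw}\le(s+s^2)\big(\tfrac12\mathfrak m_1^2+d\,\mathfrak m_2^2\big).$$
Since $\mathbb Ee^{-\Lambda_{-sw}}=1$, (4) gives $\mathsf R_q\le q(\frac12\mathfrak m_1^2+d\,\mathfrak m_2^2)$.

If $s\mathfrak m_2>\frac12$, use [BMW26, Lemma 15], which under the present hypotheses states
$$\mathsf R_q\le\frac{d\,\mathfrak m_2}{1-\mathfrak m_2}+\sqrt d\,\mathfrak m_1+\frac q2\mathfrak m_1^2.$$
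Multiply the first two terms by $2q\mathfrak m_2\ge1$. The result is at most $4qd\,\mathfrak m_2^2+2q\sqrt d\,\mathfrak m_1\mathfrak m_2+\frac q2\mathfrak m_1^2\le5q(\mathfrak m_1^2+d\,\mathfrak m_2^2)$. ∎

### D.2 Proof of Theorem 4

(a) By [BMW26, Lemmas 4 and 5], the map $w=\varphi_{x,y}-\mathrm{id}$ satisfies
$$\|w\|\le\frac3{2T}\|x-y\|,\qquad\|\nabla w\|_{\mathsf{op}}\le\min\Big\{\frac29,\frac{11}2MT^2\|x-y\|\Big\}.$$
Apply Lemmas 1 and 7. The case $q=1$ follows by letting $q\downarrow1$.

(b) By monotonicity we may assume $q\ge2$. Constants may now depend on $q$. Let $w=\Phi_x-\mathrm{id}$. With $x=y$ and constants absorbed, [BMW26, Lemmas 6–9] give, for $m\in\{3,4\}$,
$$\|w\|\lesssim h(\|x\|+\|v\|),\qquad\|w\|+\|\nabla w\|_{\mathsf{op}}\lesssim\big[h(1+\|x\|+\|v\|)\big]^{m-2}.\tag{23}$$
Let $r^2=2(q+1)d$ and $\bar w(v)=\beta(v/r)w(v)$, with $\beta$ the bump from Appendix B. By Lemma 1 and (23), $\|\nabla\bar w\|_{\mathsf{op}}\le\frac14+Ch\le\frac12$. Considering $h^2d\le1$ and $h^2d>1$ separately, (23) also gives
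$$\sup\|\bar w\|^2+d\,\sup\|\nabla\bar w\|_{\mathsf{op}}^2\lesssim K_m.$$
Lemma 7 then yields $\mathbb Ee^{(q-1)\Lambda_{\bar w}}\le e^{CK_m}$.

For $\|v\|<2r$ we have $\Lambda_w=\Lambda_{\bar w}$. For $\|v\|\ge2r$, the first bound in (23) and Lemma 1 give $\Lambda_w\le Ch\|v\|^2+d$. Choose $c_q$ so that $(q-1)Ch\le\frac18$. Then
$$\mathbb E\big[e^{(q-1)\Lambda_w};\ \|v\|\ge2r\big]\le e^{(q-1)d-r^2/2}\,\mathbb Ee^{\|v\|^2/4}=e^{-2d}\,2^{d/2}\le e^{-d}.$$
Therefore $(q-1)\mathsf R_q\le\log(e^{CK_m}+e^{-d})\le CK_m+e^{-d}$. ∎
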